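# LOWER BOUNDS FOR BREGMAN SCORE MATCHING WITH LIPSCHITZ-CONSTRAINED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score matching over deep networks with a bounded input Jacobian is known to estimate an $m$-smooth score on $\mathbb R^d$ at rate $n^{-2m/(d+4m)}$. Kernel estimators achieve the faster rate $n^{-2m/(d+2m+2)}$. We prove that the network estimator is itself polynomially suboptimal. For every admissible Bregman generator, clipped networks of polylogarithmic depth and width $W$ have worst-case risk of order $W^{-4m/d}+W/\sqrt n$, up to logarithms, on a smoothness class closed under dilation. This holds for widths up to nearly $\sqrt n$, and makes the exponent $2m/(d+4m)$ exact. For quadratic score matching on strongly log-concave densities, with the Jacobian bound of that model, no choice of width and depth improves on $n^{-2m/(d+3m)}$. At a single fixed density, we also rule out fast-rate oracle inequalities and polynomial rates for the fitted Jacobian. All bounds hold for every empirical minimizer.

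## 1 INTRODUCTION

Score matching (Hyvärinen, 2005) and its Bregman extension (Gutmann & Hirayama, 2011) fit the gradient of a log-density by minimizing a loss that contains the model's Jacobian. Shen et al. (2023) proved the rate $n^{-2m/(d+4m)}$ for rectified-power networks and the quadratic loss. Anonymous (2027), cited below as [BSM], proved it for mixed ReLU–ReQU networks and general generators. Both proofs use uniform convergence. In regression, localization replaces the resulting $n^{-1/2}$ term by an $n^{-1}$ term and gives optimal rates. We ask whether a sharper analysis could also make deep score matching optimal.

Faster rates are known for other procedures. Wibisono et al. (2024) use kernel smoothing. Bonis et al. (2026) add a Sobolev constraint and a derivative penalty. Yakovlev et al. (2025) use smooth networks under a Gaussian-noise model. Koehler et al. (2023) show that score matching can have a large asymptotic variance, at the parametric rate. To our knowledge, no earlier result shows that deep score matching loses a power of $n$.

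The loss arises from the Jacobian term. A Lipschitz network of width $W$ and depth $L$ can switch about $W^2L^2$ small oscillations on or off, and so lower its training loss by about $WL/\sqrt n$. This does not yet imply a large error, because the oscillations can be exponentially small in amplitude. Nor is a description of the empirical minimizer available.

Our main argument follows the optimal training loss along a sequence of problems, obtained by dilating the data or enlarging the sample. The gain from overfitting is large at the start and negligible at the end. Each step reduces it by at most a multiple of the estimator's risk, so the risk must be large at some step.

Suboptimality of empirical minimization is classical for very large classes (Birgé & Massart, 1993; Kur et al., 2024). Here it occurs with pseudo-dimension far below $n$. Relating risk to a penalized supremum is in the spirit of Chatterjee (2014), and the exponent in Theorem 4 reflects the cube-root mechanism of Kim & Pollard (1990).

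Section 2 defines the estimator, Section 3 states the results, and Section 4 describes what remains open. Proofs are in the appendices.

## 2 PROBLEM SETUP

### 2.1 Notation

The sample consists of $n$ independent draws from a positive density $p$ with score $s=\nabla\log p$. We write $P$ and $P_n$ for population and sample means, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|g\|^2=P|g|^2$. The map $\Pi_M$ clips each coordinate to $[-M,M]$.

Constants $c,C>0$ may depend on all fixed parameters, including the density when a statement fixes one. They never depend on $n$, $W$, $L$ or a dilation factor. Throughout, $n$, $W$ and $L$ exceed such a constant. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide fixed powers of $\log n$.

### 2.2 Score and Bregman loss

For a generator $\phi$ and a Lipschitz field $f$, set

$$\ell_f=-\phi(f)+\langle\nabla\phi(f),f\rangle+\operatorname{Tr}\big(\nabla^2\phi(f)J_f\big),\qquad \mathcal E(f)=P(\ell_f-\ell_s).$$

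**Assumption 1 (Generator).** The generator is $C^2$ near $[-M,M]^d$. On this cube its Hessian is Lipschitz and satisfies $\lambda I\preceq\nabla^2\phi\preceq\Lambda I$ with $\lambda>0$.

Subtracting an affine function changes the loss by a constant, so we take $\phi(0)=0$ and $\nabla\phi(0)=0$.

**Definition 1 (Models).** Fix an integer $m\ge2$.

- $\mathcal P_m$ contains the positive $C^1$ densities with $\|s\|_{W^{m,\infty}}\le H_0$ and $\mathbb Ee^{a_0|X|}\le K_0$. We assume some member satisfies these bounds with $H_0/2$ and $K_0/2$. This is the model of [BSM, Corollary 1].
- $\mathcal P_m^{\rm dil}$ contains the dilations $p_\sigma=\sigma^{-d}p(\cdot/\sigma)$ with $p\in\mathcal P_m$ and $\sigma\ge1$. Dilation makes the score smaller and smoother.
- $\mathcal Q_m$ contains the densities with $s(0)=0$, $\frac14I\preceq-J_s\preceq I$, and $\|D^\alpha s\|_\infty\le H_0$ for $2\le|\alpha|\le m$.

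### 2.3 Network class and estimator

Let $\mathcal N_{W,L}$ contain the networks $\mathbb R^d\to\mathbb R^d$ of width at most $W$ and depth at most $L$ in which ReLU layers are followed by at most $c_{\rm term}\log(eL)$ ReQU layers. Here $\mathrm{ReQU}(t)=t_+^2$, and $c_{\rm term}$ is the constant of [BSM].

**Definition 2 (Constrained and clipped classes).**

$$\mathcal F=\{f\in\mathcal N_{W,L}:\|f\|_\infty\le M,\ |J_f|\le B\text{ a.e.}\},$$

$$\mathcal F^{\rm clip}=\{f=\Pi_M\circ g:\ g\in\mathcal N_{W,L},\ |J_f|\le B\text{ a.e.}\}.$$

The first class is that of [BSM]. The second enforces the output bound by clipping. As in [BSM], Jacobians at sample points use the chain rule with $\mathrm{ReLU}'(0)=0$, and are set to zero where their norm exceeds $B$.

An *empirical minimizer* $\widehat s$ is any measurable choice from the class whose loss $P_n\ell_{\widehat s}$ is within $n^{-2}$ of the infimum. Its risk is

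$$R_n(p)=\mathbb E\|\widehat s-s\|^2.$$

## 3 MAIN THEORETICAL RESULTS

We compare with the following standard rate.

**Proposition 1 (Kernel benchmark).** On each of $\mathcal P_m^{\rm dil}$ and $\mathcal Q_m$, a kernel estimator has worst-case risk $\widetilde O(n^{-2m/(d+2m+2)})$.

### 3.1 Lower bounds for bounded smooth scores

In this subsection Assumption 1 holds, and $M>H_0$ and $B>dH_0$ are arbitrary fixed constants.

**Theorem 1 (The sampling term is attained).** Fix any $p\in\mathcal P_m$. Suppose $W,L\ge(\log n)^d$ and $WL^2\le\sqrt n/(\log n)^4$. Every empirical minimizer over $\mathcal F^{\rm clip}$ satisfies

$$\sup_{\sigma\ge1}R_n(p_\sigma)\ \ge\ \frac{c\,W}{\sqrt n\,\log n}.$$

**Corollary 1 (Exact exponent).** Suppose in addition that $L\le(\log n)^A$ for a fixed $A$. Then

$$\sup_{p\in\mathcal P_m^{\rm dil}}R_n(p)=\widetilde\Theta\Big(W^{-4m/d}+\frac W{\sqrt n}\Big).$$

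The best rate over these architectures is $\widetilde\Theta(n^{-2m/(d+4m)})$, for every generator.

By Proposition 1, this rate is polynomially suboptimal for all $d\ge1$ and $m\ge2$. Up to logarithms, the corollary covers every width at which the upper bound of [BSM] is informative.

The next two theorems use the unclipped class and one fixed density.

**Theorem 2 (No fast rate at a fixed density).** Let $p\in\mathcal P_m$ have a score that is itself a mixed network, and minimize over $\mathcal F$.

(i) For every $W$ and $L$, there is a sample size $n\in[W^{cL},(WL)^{CL}]$ with

$$R_n(p)\ge\frac{c\,W}{\sqrt n\,\log(WL)}.$$

(ii) For fixed $W$ and $L$, $R_n(p)=\widetilde\Theta(n^{-3/5})$, with constants that may depend on $W$ and $L$.

*Remark 1.* An example is $s_j(x)=-a\int_0^{\Pi_1(x_j)}(1-t^2)^m\,dt$ with small $a>0$ and suitable tail constants. Its approximation error is zero. Yet part (i), with $L$ large and $W\to\infty$, excludes every bound $C(WL)^{A}n^{-\gamma}$ with $\gamma>1/2$.

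**Theorem 3 (No polynomial Jacobian rate).** Fix any $p\in\mathcal P_m$. There is a constant $A$ such that, if $W,L\ge(\log n)^d$ and

$$n^{\frac d{2d+8m}}(\log n)^A\le WL\le\frac{\sqrt n}{(\log n)^3},$$

then every empirical minimizer over $\mathcal F$ satisfies

$$\mathbb E\|J_{\widehat s}-J_s\|^2\ge\frac c{(\log n)^2}.$$

Up to logarithms, the lower endpoint is the network size chosen in [BSM].

### 3.2 Quadratic score matching at every width and depth

Now take $\phi(u)=|u|^2/2$ and $4\sqrt{\log n}\le M\le(\log n)^A$ for a fixed $A$. Let $B=\sqrt d$, the Jacobian bound of the model $\mathcal Q_m$. Any other constant $B$ gives the same statements for a rescaled model.

**Theorem 4 (Exact Gaussian risk).** Every empirical minimizer over $\mathcal F$ satisfies, uniformly in $W$ and $L$,

$$R_n\big(N(0,I_d)\big)=\widetilde\Theta\Big(\min\Big\{1,\frac{W^2L^2}n\Big\}^{2/3}\Big).$$

**Corollary 2 (No architecture is optimal).** For every $W$ and $L$,

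$$\sup_{p\in\mathcal Q_m}R_n(p)=\widetilde\Omega\big(n^{-2m/(d+3m)}\big).$$

For $m\ge3$, this is polynomially slower than Proposition 1 in every dimension.

*Remark 2.* The kernel exponent tends to $1$ as $m\to\infty$, while the exponent in Corollary 2 stays below $2/3$.

## 4 CONCLUSION AND LIMITATIONS

Bounding the Jacobian makes empirical score matching consistent, but does not make it rate-optimal. In the setting of Corollary 1 the known exponent is exact, and changing the generator does not improve it.

The hypotheses matter. Theorem 1 uses clipping and very large dilations, and standardizing the data would remove those particular instances. Theorem 4 uses a density whose Jacobian attains the bound $B$, a case allowed in [BSM, Proposition F.1]. Theorems 2 and 3 use neither device, but they do not determine the best exponent on $\mathcal P_m$ itself with a slack Jacobian bound. That question remains open, as does the factor $L$ between Theorem 1 and the upper bound. We make no claim about gradient-based training.

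## A PROOF NOTATION AND QUOTED RESULTS

Put $V=CW^2L^2\log(eWL)$ and $\varepsilon_n^2=V\log n/n$. For the class in use, define the *overfitting gain*

$$\Delta_n=\mathbb E\sup_fP_n(\ell_s-\ell_f).$$

Expectations of suprema are outer expectations where necessary. In the setting of Section 3.1 we use four results of [BSM].

**(F1)** $\frac\lambda2\|f-s\|^2\le\mathcal E(f)\le\frac\Lambda2\|f-s\|^2$ and $P\ell_s=-P\phi(s)$ (Proposition B.1).

**(F2)** Losses are uniformly bounded, and $|\ell_f-\ell_g|\le C(|f-g|+|J_f-J_g|)$ (Lemma C.3).

**(F3)** Output coordinates have pseudo-dimension at most $V$. If $b$ is the loss envelope, the loss class has $L^2(Q)$ covering number at most $(C/t)^{CV}$ at radius $tb$, for every probability measure $Q$ and $0<t\le1$ (Lemmas C.2 and C.5). For the quadratic loss this also holds with growing $M$ (equation (F.7)).

**(F4)** $R_n\le C\sqrt{V/n}+C\inf_f\mathcal E(f)$ (Theorem E.1). If $p\in\mathcal P_m$, $W,L\ge c(\log n)^d$ and $WL\le n$, then some $f_0\in\mathcal F$ has $\|f_0-s\|^2=\widetilde O((WL)^{-4m/d}+n^{-2})$ (Proposition D.1 with radius $C\log n$).

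These results also hold for $\mathcal F^{\rm clip}$. Its members obey the same envelopes, it contains $\mathcal F$, and clipping adds one stage of comparisons to the sign count behind (F3).

## B THE OVERFITTING GAIN

### B.1 Upper bounds

**Lemma B.1 (Localized deviations).** Let $\mathcal G$ be bounded by $b$ and satisfy the covering bound in (F3). There is a random $\xi\ge0$ with $\mathbb E\xi\le Cb\varepsilon_n^2$ such that

$$|(P_n-P)g|\le C\varepsilon_n\|g\|+\xi\qquad\text{for all }g\in\mathcal G.$$

Consequently, in the setting of Section 3.1,

$$\Delta_n+cR_n\le C\varepsilon_n\,\mathbb E\|J_{\widehat s}-J_s\|+C\varepsilon_n^2.\tag{B.1}$$

*Proof.* Fix $r\in[b/n,b]$. The maximal inequality for VC-type classes and Talagrand's inequality (see Giné & Koltchinskii, 2006) give

$$\sup_{\|g\|\le r}|(P_n-P)g|\le C(r\varepsilon_n+b\varepsilon_n^2)$$

with probability at least $1-n^{-3}$. Take a union bound over dyadic $r$. Set $\xi=Cb\varepsilon_n^2$ on the resulting event and $\xi=2b$ off it.

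Apply this to $g=\ell_s-\ell_f$ and evaluate at $\widehat s$. By (F1) and (F2),

$$\Delta_n-n^{-2}\le-\tfrac\lambda2R_n+C\varepsilon_n\big(\sqrt{R_n}+\mathbb E\|J_{\widehat s}-J_s\|\big)+C\varepsilon_n^2.$$

Young's inequality gives (B.1). □

**Lemma B.2 (Limited oscillation).** There is $D\le(WL)^{CL}$ such that any $f,g$ in either class satisfy

$$\|J_f-J_g\|\le C\big(D\,P|s|\,\|f-g\|\big)^{1/3}.$$

*Proof.* On a line, every neuron is piecewise polynomial of degree at most $q=(eL)^C$. Each layer multiplies the number of pieces by at most $1+Wq$. Hence each coordinate $e_i$ of $e=f-g$ has at most $D$ monotone pieces on every line, and

$$\int|\partial_je_i|\,\mathbf 1\{|e_i|\le t\}\,dx_j\le2Dt.$$

On almost every line, $\sup_{x_j}p\le\int|\partial_jp|\,dx_j$. Integrate over the remaining coordinates, and use $|\partial_je_i|\le2B$ and Chebyshev's inequality. This gives

$$P|\partial_je_i|^2\le4BDt\,P|s|+4B^2\|e\|^2/t^2.$$

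Optimize over $t$ and sum over $i,j$. □

### B.2 Lower bounds

For $0\le j<K$, let $I_j=[j/K,(j+\frac12)/K]$. A *profile* is a function $\tau:\mathbb R\to[0,1]$ that vanishes outside $\bigcup_jI_j$. We use three kinds.

- **Fine:** $|\tau'|=1$ a.e. on $\bigcup_jI_j$, and $\tau\le W^{-c_0L}$ for a constant $c_0>0$.
- **Skew:** on each $I_j$, $\tau$ rises with slope $1$ and falls with slope $-\delta$, where $0<\delta\le1$. The rise has length at least $\delta/(4K)$, and $\tau\le\delta/(2K)$.
- **Single:** $K=1$, and $\tau$ is a tent with slopes $\pm1$ on $[0,w]$, where $w\le1/2$.

**Lemma B.3 (Switchable oscillations).** Let $K\le cW^2L^2$. There is a profile of each kind with the following property. For $\omega\in\{0,1\}^K$, put $u_\omega=\tau\sum_j\omega_j\mathbf 1_{I_j}$. Then for all $f_0\in\mathcal N_{W/2,L/2}$ and $\gamma,\sigma>0$,

$$f_\omega(x)=f_0(x)+\gamma\sigma\,u_\omega(x_1/\sigma)\,\mathbf e_1\tag{B.2}$$

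belongs to $\mathcal N_{W,L}$.

*Proof.* We build the profile and the switches separately.

*Step 1: Realize the profiles.* Clip the input to $[0,1]$. On a bounded interval, composing folds of width $cW$ realizes $T_N(t)=\operatorname{dist}(t,\mathbb Z/N)$ in depth $C(1+\log N/\log W)$ (Telgarsky, 2016; [BSM, Lemma D.1]). The function

$$\beta(t)=\Big(\frac1{4K}-T_K\Big(t-\frac1{4K}\Big)\Big)_+$$

is the unit-slope tent on each $I_j$ and vanishes elsewhere. For the fine profile take $T_N\circ\beta$ with $N=\lceil W^{c_0L}\rceil$. For the skew profile take $\min\{\beta,\delta(\frac1{2K}-T_K)\}$. The single profile needs three neurons.

*Step 2: Store the switches.* We use bit extraction (Bartlett et al., 1998) in the form of Lu et al. (2021, Proposition 4.3 and Lemma 5.7). For positive integers $a,b$ and $K=a^2b^2$, they construct two ReLU networks of width $O(a)$ and depth $O(b)$. One maps each $I_j$ to $j$. The other maps each $j$ to any prescribed bit $\omega_j$.

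Their composition $b_\omega$ equals $\omega_j$ on $I_j$. Rescaling the input handles every smaller $K$. Then $u_\omega=\min\{\tau,(b_\omega)_+\}$ has width at most $W/2$ and depth at most $L/2$.

*Step 3: Assemble.* Run $u_\omega$ beside the ReLU block of $f_0$, padding with identity layers. Carry it through the ReQU block using $4t=(t+1)^2-(t-1)^2$. □

**Lemma B.4 (Gain from switching).** Suppose all the $f_\omega$ in (B.2) obey the envelopes. Put $A_j=\{x:x_1/\sigma\in I_j\}$ and $\zeta=\ell_{f_{\mathbf 1}}-\ell_{f_0}$, where $\mathbf 1=(1,\dots,1)$. If $|\zeta|\le C$, $P(A_j)\le1-c$ and $P(\zeta^2\mathbf 1_{A_j})\ge v$ for all $j$, then

$$\Delta_n\ge cK\min\{v,\sqrt{v/n}\}-\tfrac12\big(\mathcal E(f_0)+\mathcal E(f_{\mathbf 1})\big).$$

*Proof.* Let $S_j=P_n(\zeta\mathbf 1_{A_j})$. Almost surely, $P_n\ell_{f_\omega}=P_n\ell_{f_0}+\sum_j\omega_jS_j$ for every $\omega$. Therefore

$$\min_\omega P_n\ell_{f_\omega}=\tfrac12P_n(\ell_{f_0}+\ell_{f_{\mathbf 1}})-\tfrac12\sum_j|S_j|.$$

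By Cauchy–Schwarz, $Y=n(S_j-\mathbb ES_j)$ has variance $\nu^2\ge n(1-P(A_j))v\ge cnv$. Boundedness gives $\mathbb EY^4\le3\nu^4+C\nu^2$. Hölder's inequality then yields

$$\mathbb E|Y|\ge\nu^3/(\mathbb EY^4)^{1/2}\ge c\min\{\nu,\nu^2\}.$$

Finally, $\mathbb E|S_j|\ge\frac12\mathbb E|S_j-\mathbb ES_j|$. □

**Lemma B.5 (Gain under slack envelopes).** In the setting of Section 3.1, let the data follow $p_\sigma$ for a fixed $p\in\mathcal P_m$. Suppose $W^2L^2\le n$ and $\sigma W^{-c_0L}\le c$. If $f_0\in\mathcal N_{W/2,L/2}$ obeys both envelopes with a fixed positive margin, then

$$\Delta_n\ge c\frac{WL}{\sqrt n}-C\|f_0-s\|^2-C\sigma^2W^{-2c_0L}.$$

*Proof.* Use the fine profile, $K=\lfloor cW^2L^2\rfloor$, and a fixed $\gamma$ below the margin. Since $\nabla^2\phi$ is Lipschitz,

$$\zeta=\gamma\,\partial_{11}\phi(f_0)\,\tau'(x_1/\sigma)+O(\sigma W^{-c_0L}).$$

Thus $|\zeta|\ge\gamma\lambda/2$ a.e. on each $A_j$. Also $P(A_j)\ge c/K$, because $p$ is positive and continuous. Apply Lemma B.4 with $v=c/K$, and then (F1). □

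## C APPROXIMATION AND THE KERNEL BENCHMARK

The next lemma is a version of the pseudo-dimension bound of Maiorov & Ratsaby (1999).

**Lemma C.1 (Approximation lower bound).** On each of $\mathcal P_m$ and $\mathcal Q_m$, and for either network class,

$$\sup_p\inf_f\|f-s\|^2\ge cV^{-2m/d}.$$

*Proof.* For $\mathcal P_m$, let $p_0$ satisfy the bounds with $H_0/2$ and $K_0/2$. For $\mathcal Q_m$, let $p_0=N(0,2I)$. Divide $[0,1]^d$ into $N=h^{-d}$ cubes with lower corners $x_j$. Choose $\psi\in C_c^\infty((0,1)^d)$ with $\partial_1\psi\ge1$ on an open set $U$. For $\theta\in\{\pm1\}^N$, define

$$p_\theta\propto p_0\exp\Big(ah^{m+1}\sum_j\theta_j\,\psi\big((x-x_j)/h\big)\Big).$$

For a small fixed $a$, these densities lie in the model and are bounded below on the unit cube.

Suppose each $s_\theta$ has an approximant $f_\theta$ with squared error at most $\eta h^{2m}$. For $y\in U$, guess $\theta_j$ from the sign of $(f_\theta-s_0)_1$ at $x_j+hy$. A wrong guess requires an error of at least $ah^m$ there. Averaged over $y$ and $\theta$, the fraction of wrong guesses is therefore at most $C\eta$. For small $\eta$, some $y$ gives at most $N/4$ mistakes for half of all $\theta$.

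By Sauer's lemma, at most $(eN/V)^V$ guess vectors occur at this $y$. By Hoeffding's inequality, each lies within Hamming distance $N/4$ of at most a fraction $e^{-N/8}$ of all $\theta$. Taking $N$ of the order of a large multiple of $V$ gives a contradiction. □

*Proof of Proposition 1.* First consider $\mathcal P_m$ or $\mathcal Q_m$. Let $\widehat p$ be a density estimate with a smooth, compactly supported kernel of order $m$ and bandwidth $h=n^{-1/(d+2m+2)}$. Put $T=C\log n$. Estimate $s$ by $\widetilde s=\Pi_T(\nabla\widehat p/\widehat p)$ where $|x|\le T$ and $\widehat p>0$, and by zero elsewhere. The region $|x|>T$ contributes $O(1/n)$.

For $|x|\le T$, all derivatives of $p$ through order $m+1$ are $\widetilde O(p(x))$ within distance $Ch$ of $x$. The usual bias and variance bounds show that $\eta=(|\widehat p-p|+|\nabla\widehat p-\nabla p|)/p$ satisfies

$$\mathbb E\eta(x)^2=\widetilde O\Big(h^{2m}+\frac1{nh^{d+2}p(x)}\Big).$$

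Moreover $|\widetilde s-s|\le CT\eta$, by expanding the ratio if $\eta\le1/2$ and by clipping otherwise. Integration against $p$ gives the rate.

For $\mathcal P_m^{\rm dil}$, compute the median of $|X_i|$ on half the sample. Densities in $\mathcal P_m$ are uniformly bounded and tight, so this median lies in $[c\sigma,C\sigma]$ except with probability $Ce^{-cn}$. Rescale the other half by it, apply the estimator above, transform back, and clip at $H_0$. The risk is multiplied by at most $C\sigma^{-2}\le C$, and the exceptional event contributes $O(e^{-cn})$. □

## D PROOFS OF THE MAIN THEOREMS AND COROLLARIES

### D.1 Proofs of Theorem 1 and Corollary 1

We follow the gain through the scales $\sigma_j=2^jn$ for $0\le j\le k$. Choose $k=\lceil CL\log n\rceil$ so that $\sigma_k\ge Dn^3$. Write $\Delta^{(j)}$ and $R^{(j)}$ for the gain and risk under $p_{\sigma_j}$. At all these scales,

$$|s|+|J_s|\le C/\sigma_j,\qquad |P\ell_s|\le Cn^{-2}.$$

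*Step 1: The gain starts large.* Our assumptions give $W^{c_0L}\ge n^2$. Lemma B.5 with $f_0=0$ yields $\Delta^{(0)}\ge cWL/\sqrt n$.

*Step 2: The gain ends small.* At scale $\sigma_k$, Lemma B.2 with $g=0$ gives $\|J_f\|\le C(D/\sigma_k)^{1/3}\le C/n$ for every $f$. Hence $\Delta^{(k)}\le C\varepsilon_n^2$ by (B.1).

*Step 3: Compare adjacent scales.* Define

$$Zf(x)=\Pi_M\big(2f(x/2)\big).$$

If $f=\Pi_M\circ g$, then $Zf=\Pi_M(2g(\cdot/2))$. Almost everywhere, $J_{Zf}(2x)$ is $J_f(x)$ with some rows set to zero. Thus $Z$ maps $\mathcal F^{\rm clip}$ into itself.

Put $G_f(x)=\ell_{Zf}(2x)-\ell_f(x)$. Where every coordinate of $f(x)$ has magnitude below $M/2$, the two Jacobians agree, including at knots. There (F2) gives $|G_f|\le C|f|$. The same bound holds elsewhere because losses are bounded.

Under $p_{\sigma_j}$, applying (F1) at both scales gives

$$PG_f\le C\|f\|^2+Cn^{-2}.$$

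The functions $G_f$ are differences of members of two classes satisfying (F3), so Lemma B.1 applies. It gives

$$\mathbb EP_nG_{\widehat s}\le C\,\mathbb E\|\widehat s\|^2+C\varepsilon_n^2\le C\big(R^{(j)}+\varepsilon_n^2\big).$$

The points $2X_i$ form a sample from $p_{\sigma_{j+1}}$, and $Z\widehat s$ is a candidate for that sample. Consequently,

$$\Delta^{(j+1)}\ge\Delta^{(j)}-C\big(R^{(j)}+\varepsilon_n^2\big).$$

*Step 4: Sum over scales.* The three steps imply

$$c\frac{WL}{\sqrt n}\le C\sum_{j<k}R^{(j)}+Ck\varepsilon_n^2.$$

The last term satisfies

$$k\varepsilon_n^2\le C\frac{WL}{\sqrt n}\cdot\frac{WL^2(\log n)^3}{\sqrt n}\le\frac C{\log n}\cdot\frac{WL}{\sqrt n},$$

so it can be absorbed. Dividing by $k$ proves Theorem 1.

For Corollary 1, Theorem 1 and Lemma C.1 give the lower bound. For the upper bound, take $f_0$ from (F4) and use $f_0(\cdot/\sigma)/\sigma$ under $p_\sigma$. It obeys the envelopes, and its squared error is divided by $\sigma^2$. Now apply the first part of (F4). The two terms balance at $W=n^{d/(2d+8m)}$. □

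### D.2 Proof of Theorem 2

Here we vary the sample size. Since $s\in\mathcal F$, we have $\Delta_n\ge0$. Lemma B.2, (B.1) and Jensen's inequality give

$$\Delta_n+cR_n\le C\varepsilon_nD^{1/3}R_n^{1/6}+C\varepsilon_n^2.\tag{D.1}$$

By Young's inequality,

$$\Delta_n+R_n\le CD^{2/5}\varepsilon_n^{6/5}+C\varepsilon_n^2.\tag{D.2}$$

*Step 1: Bound the two endpoints.* Let $n_j=4^j\lceil W^{c_0L}\rceil$ and $a_j=\sqrt{n_j}\,\Delta_{n_j}$. Lemma B.5 with $f_0=s$ and $\sigma=1$ gives $a_0\ge cWL$. For $k=\lceil CL\log(WL)\rceil$, (D.2) gives $a_k\le1$.

*Step 2: Introduce a penalized supremum.* With $\mathbb G_n=\sqrt n(P_n-P)$, define

$$\Psi_n(t)=\mathbb E\sup_f\{\mathbb G_n(\ell_s-\ell_f)-t\,\mathcal E(f)\}.$$

Then $\Psi_n(\sqrt n)=\sqrt n\,\Delta_n$. Evaluating at $\widehat s$ shows that

$$\Psi_n(2\sqrt n)\ge\sqrt n\,\Delta_n-C\sqrt n\,R_n-n^{-3/2}.\tag{D.3}$$

*Step 3: Compare $n$ with $4n$.* We claim that, uniformly in $t\ge0$,

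$$|\Psi_n(t)-\Psi_{4n}(t)|\le\eta_n:=C(V\log n)^{2/3}n^{-1/6}+CV\log n/\sqrt n.$$

By (F3), partition the class into $N\le n^{CV}$ cells whose losses have $L^2(p)$ diameter at most $n^{-1/2}$. In each cell, replace the loss by that of one representative and $\mathcal E$ by its infimum. Lemma B.1, applied to loss differences, bounds the change in either expectation by $CV\log n/\sqrt n$.

Replace the resulting maximum by $\beta^{-1}\log\sum_{i\le N}e^{\beta z_i}$, at cost at most $\log N/\beta$. The absolute third partial derivatives of this function sum to at most $6\beta^2$.

Let $Y$ be the centered vector of representative loss differences at one observation. The normalized sum of $4n$ copies of $Y$ is also the normalized sum of $n$ copies of $(Y_1+\dots+Y_4)/2$. This vector and $Y$ have the same mean and covariance, and their coordinates are bounded.

Exchange the $n$ summands one at a time and expand to third order, as in Chatterjee (2006). The total cost is at most $C\beta^2/\sqrt n$. Taking $\beta=(\sqrt n\,V\log n)^{1/3}$ proves the claim.

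*Step 4: Sum over sample sizes.* By (D.3) and Step 3,

$$a_{j+1}\ge a_j-C\sqrt{n_j}\,R_{n_j}-2\eta_{n_j}.$$

Since $n_0\ge W^{c_0L}$, we have $\sum_j\eta_{n_j}\le1$ once $L$ exceeds a constant. Hence

$$\sum_{j<k}\sqrt{n_j}\,R_{n_j}\ge cWL.$$

Dividing by $k$ proves (i).

*Step 5: Fix the architecture.* Now $D$ and $V$ are constants, and (D.2) gives $R_n=\widetilde O(n^{-3/5})$. Apply Lemma B.4 with $f_0=s$, the single profile, and a small fixed $\gamma$. As in Lemma B.5, $v\ge cw$ for small $w$, while $\mathcal E(f_{\mathbf 1})\le Cw^3$. Taking $w$ to be a small multiple of $n^{-1/5}$ gives $\Delta_n\ge cn^{-3/5}$. Then (D.1) yields

$$R_n\ge c(\Delta_n/\varepsilon_n)^6\ge cn^{-3/5}(\log n)^{-3}.\qquad□$$

### D.3 Proof of Theorem 3

Apply (F4) at size $(W/2,L/2)$, with envelopes halfway between $(H_0,dH_0)$ and $(M,B)$. For large $A$, the resulting $f_0$ has $\|f_0-s\|^2=o(WL/\sqrt n)$. Lemma B.5 gives $\Delta_n\ge cWL/\sqrt n$. Also

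$$\varepsilon_n\le CWL\log n/\sqrt n\le C/(\log n)^2.$$

Thus (B.1) implies

$$\mathbb E\|J_{\widehat s}-J_s\|\ge c\frac{\Delta_n}{\varepsilon_n}-C\varepsilon_n\ge\frac c{\log n}.$$

Jensen's inequality completes the proof. □

### D.4 Proofs of Theorem 4 and Corollary 2

Here $s(x)=-x$. Put $K=\min\{\lfloor cW^2L^2\rfloor,n\}$ and $\kappa=K/n$.

*Step 1: Shrink the score to make room for oscillations.* Use the skew profile with $\gamma=\sigma=1$ and

$$f_0(x)=\Pi_M\big(-(1-\delta)x\big).$$

Every $f_\omega$ has a diagonal Jacobian with entries in $[-1,1]$ and obeys the output bound. Hence $f_\omega\in\mathcal F$.

The function $\zeta=f_{0,1}\tau+\tau^2/2+\tau'$ is bounded and is at least $1/2$ on each rise. We may therefore take $v=c\delta/K$. Gaussian integration by parts gives $\mathcal E(f)=\frac12\|f-s\|^2$, so

$$\mathcal E(f_0)+\mathcal E(f_{\mathbf 1})\le C\delta^2+Cn^{-2}.$$

Lemma B.4, with $\delta$ a small multiple of $\kappa^{1/3}$, gives

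$$\Delta_n\ge c\min\{\delta,\sqrt{\kappa\delta}\}-C\delta^2-Cn^{-2}\ge c\kappa^{2/3}.\tag{D.4}$$

*Step 2: Show that oscillation forces a score error.* For any $f\in\mathcal F$, the bound $|J_f|^2\le d$ and integration by parts give

$$\|J_f+I\|^2\le2d+2P\operatorname{div}f=2P\langle x,f-s\rangle\le2\sqrt d\,\|f-s\|.\tag{D.5}$$

Apply Lemma B.1 to $\ell_{\bar s}-\ell_f$, where $\bar s=\Pi_Ms$. This class is bounded by $CM^2$, and

$$\|\ell_{\bar s}-\ell_f\|\le CM\big(\|f-s\|+\|J_f-J_s\|+n^{-2}\big).$$

Also $\mathbb E(P_n-P)(\ell_s-\ell_{\bar s})=0$. The proof of (B.1) therefore applies with $\varepsilon=M\varepsilon_n$ in place of $\varepsilon_n$. Together with (D.5), it gives

$$\Delta_n+cR_n\le C\varepsilon R_n^{1/4}+C\varepsilon^2.\tag{D.6}$$

*Step 3: Treat moderate networks.* Suppose $\kappa\le(\log n)^{-A'}$ for a large constant $A'$. Then $\varepsilon^2=\widetilde O(\kappa)$, and (D.4) gives $C\varepsilon^2\le\Delta_n/2$. From (D.6),

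$$c(\Delta_n/\varepsilon)^4\le R_n\le C\varepsilon^{4/3}.$$

By (D.4), this is $R_n=\widetilde\Theta(\kappa^{2/3})$.

*Step 4: Treat large networks.* Suppose $\kappa>(\log n)^{-A'}$. At every point $\operatorname{div}\widehat s\ge-d$, and $|\widehat s|^2$ is $CM$-Lipschitz. Writing $\mathcal W_1$ for the Wasserstein distance, we obtain

$$\Delta_n-n^{-2}\le\tfrac12\mathbb EP_n\big(|s|^2-|\widehat s|^2\big)\le\sqrt{dR_n}+CM\,\mathbb E\mathcal W_1(P_n,P).$$

For a Gaussian, $\mathbb E\mathcal W_1(P_n,P)\le Cn^{-1/(d+2)}$ (Fournier & Guillin, 2015, Theorem 1). Thus (D.4) gives $R_n=\widetilde\Omega(1)$. The trivial bound $R_n\le CM^2$ completes Theorem 4.

For Corollary 2, use Lemma C.1 when $W^2L^2\le n^{d/(d+3m)}$. Otherwise use Theorem 4, since $N(0,I_d)\in\mathcal Q_m$. Either case gives $\widetilde\Omega(n^{-2m/(d+3m)})$. □
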